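# A Short Proof of the Convexity Principle for Weakly Convex Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ngai and Han extended Polyak's convexity principle to closed weakly convex multifunctions from a Hilbert space to a Banach space. Under a uniform regularity condition on the contingent derivative or on the coderivative, the image of a small ball, intersected with a suitable ball of the target space, is convex. We give a short proof by identifying this set with a projection of a sublevel set of one explicit convex function. The only tools are Ekeland's variational principle and the Hahn–Banach theorem. One argument covers both regularity conditions, needs no Asplund assumption, and relaxes the restrictions on the radii.

**Key words:** *convexity principle, weakly convex multifunction, exact penalization, coderivative, local programming*

**Mathematics Subject Classification:** *49J52, 49J53, 52A05, 90C26*

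## 1 Introduction and Preliminaries

The starting point of this note is the following theorem of Polyak.

**Theorem 1.1** ([10]). *Let $X,Y$ be Hilbert spaces and let $f:X\to Y$ have an $L$-Lipschitz derivative on $B(a,r)$. Assume that $\|f'(a)^*y\|\ge\nu\|y\|$ for some $\nu>0$ and all $y\in Y$. Then $f(B[a,\varepsilon])$ is convex whenever $0<\varepsilon<\min\{r,\nu/(2L)\}$.*

Banakh et al. [2], Ivanov [6] and Uderzo [13] developed this result for wider classes of spaces or sets, and Uderzo [12] treated $C^{1,1}$ perturbations of convex multifunctions. Ngai and Han [8, Theorem 3.1] obtained the version for weakly convex multifunctions considered here.

The proofs in [2, 8, 12, 13] share one scheme. A convex combination of two preimages is an approximate preimage. An open mapping or inverse mapping theorem corrects it, and the rotundity of the ball absorbs the correction. In [8] this requires two inverse multifunction theorems, one for each regularity condition. The second, whose proof is omitted there, rests on the fuzzy sum rule in Asplund spaces.

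We prove the theorem of Ngai and Han without this scheme. Weak convexity of $F$ makes the function
$$h(x,y)=d(y,F(x))+\frac\rho2\|x-\bar x\|^2$$
jointly convex. Regularity shows that its first term is an exact penalty for the constraint $y\in F(x)$. So the set in question is a projection of a convex set. No inverse mapping theorem, fuzzy calculus or estimate of a correction is needed.

Several ingredients are borrowed. Applying Ekeland's principle on a graph is standard in regularity theory [1, 5] and is also done in [8]. Exact penalization by a distance function is Clarke's device [3]. Lemmas 2.1 and 2.2 record familiar facts about weak convexity (see [7, 9, 11, 14]) and normal cones, and we prove them for completeness. The contribution is the representation (3.2) below and the proof it provides.

We now fix the notation, mostly that of [8]. All spaces are real, and a Hilbert space is identified with its dual. Open and closed balls are written $B(x,r)$ and $B[x,r]$. The closed unit ball of $Y$ is $B_Y$, and the unit sphere of $Y^*$ is $S_{Y^*}$. Distances to sets are denoted by $d$, with $\inf\emptyset=+\infty$, and $\partial$ is the subdifferential of convex analysis.

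A multifunction $F:X\rightrightarrows Y$ is *closed* if $\operatorname{gph}F$ is closed. Let $(x,y)\in\operatorname{gph}F$.

- The *Fréchet normal cone* $N_{\operatorname{gph}F}(x,y)$ consists of the pairs $(x^*,y^*)$ such that
$$\langle x^*,x'-x\rangle+\langle y^*,y'-y\rangle\le o(\|x'-x\|+\|y'-y\|)\quad\text{for }(x',y')\in\operatorname{gph}F.$$
- The *coderivative* is $D^*F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N_{\operatorname{gph}F}(x,y)\}$.
- The *contingent derivative* is defined by: $v\in DF(x,y)(u)$ if $(x+t_nu_n,y+t_nv_n)\in\operatorname{gph}F$ for some $t_n\to0^+$ and $(u_n,v_n)\to(u,v)$. The inner norm of its inverse is
$$\|DF(x,y)^{-1}\|:=\sup_{\|v\|\le1}\inf\{\|u\|:v\in DF(x,y)(u)\}.$$

**Definition 1.2.** Given $\rho>0$, we call $F$ *$\rho$-weakly convex* on a convex set $U\subseteq X$ if, for all $x_1,x_2\in U$ and $t\in[0,1]$,
$$tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+\frac\rho2t(1-t)\|x_1-x_2\|^2B_Y.\tag{1.1}$$

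We use two classical results.

**(E) Ekeland's principle** [4]. *Let $\varphi\ge0$ be a continuous function on a complete metric space $(Z,d)$, let $\zeta_0\in Z$ and let $\eta>0$. There is $\zeta\in Z$ with $\varphi(\zeta)\le\varphi(\zeta_0)$ and $\varphi(\zeta)\le\varphi(\xi)+\eta\,d(\xi,\zeta)$ for all $\xi\in Z$.*

**(S) The convex sum rule** (see [15]). *Let $Z$ be a Banach space, let $h:Z\to\mathbb R\cup\{+\infty\}$ be convex, and let $p:Z\to\mathbb R$ be convex and continuous. If $p+h$ attains a finite minimum at $\zeta$, then there is $\zeta^*\in\partial h(\zeta)$ with $-\zeta^*\in\partial p(\zeta)$.*

No semicontinuity of $h$ is required in (S). It follows by separating $\operatorname{epi}h$ from the open convex set $\{(\xi,s):s<h(\zeta)+p(\zeta)-p(\xi)\}$.

## 2 A Convex Penalty Function

In Sections 2 and 3, $X$ is a Hilbert space, $Y$ is a Banach space, $F:X\rightrightarrows Y$ is a multifunction, $(\bar x,\bar y)\in\operatorname{gph}F$, and $R_1,R_2,\rho>0$. Put
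$$W:=\operatorname{gph}F\cap\big(B(\bar x,R_1)\times B(\bar y,R_2)\big)$$
and
$$h(x,v):=\begin{cases}d(v,F(x))+\dfrac\rho2\|x-\bar x\|^2&\text{if }x\in B(\bar x,R_1),\\[1mm]+\infty&\text{otherwise.}\end{cases}$$
In the proofs we translate so that $\bar x=0$.

**Lemma 2.1.** *If $F$ is $\rho$-weakly convex on $B(\bar x,R_1)$, then $h$ is convex on $X\times Y$.*

*Proof.* Let $h(x_i,v_i)<+\infty$ and $w_i\in F(x_i)$ for $i=1,2$. For $0<t<1$ write $x_t=tx_1+(1-t)x_2$, and define $v_t$ likewise. By (1.1) and the triangle inequality,
$$d(v_t,F(x_t))\le t\|v_1-w_1\|+(1-t)\|v_2-w_2\|+\frac\rho2t(1-t)\|x_1-x_2\|^2.$$
Take the infimum over $w_1,w_2$ and add $\rho/2$ times the identity
$$\|x_t\|^2=t\|x_1\|^2+(1-t)\|x_2\|^2-t(1-t)\|x_1-x_2\|^2.\qquad\square$$

The two regularity conditions of [8] are, for some $M>0$ or $m>0$,
$$\sup_{(x,y)\in W}\|DF(x,y)^{-1}\|<M,\tag{2.1}$$
$$\inf_{(x,y)\in W}d\big(0,D^*F(x,y)(S_{Y^*})\big)>m.\tag{2.2}$$
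Set $\alpha:=M$ when (2.1) is assumed, and $\alpha:=1/m$ when (2.2) is assumed.

**Lemma 2.2.** *Under either (2.1) or (2.2), there is $\kappa\in\,]0,\alpha[$ such that*
$$\|y^*\|\le\kappa\|x^*\|\quad\text{for all }(x,y)\in W,\ (x^*,y^*)\in N_{\operatorname{gph}F}(x,y).$$

*Proof.* Under (2.2), choose $1/\kappa$ strictly between $m$ and the infimum. If $y^*\ne0$, then $x^*/\|y^*\|\in D^*F(x,y)(-y^*/\|y^*\|)$, which gives the claim.

Under (2.1), choose $\kappa$ strictly between the supremum and $M$. Each $v\in B_Y$ lies in $DF(x,y)(u)$ for some $u$ with $\|u\|\le\kappa$. The definitions of $DF$ and $N_{\operatorname{gph}F}$ give $\langle x^*,u\rangle+\langle y^*,v\rangle\le0$, so $\langle y^*,v\rangle\le\kappa\|x^*\|$. Take the supremum over $v$. $\square$

## 3 The Convexity Principle for Weakly Convex Multifunctions

**Theorem 3.1.** *Let $X$ be a Hilbert space, $Y$ a Banach space and $F:X\rightrightarrows Y$ a closed multifunction. Assume that*

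(i) *either (2.1) or (2.2) holds;*

(ii) *$F$ is $\rho$-weakly convex on $B(\bar x,R_1)$.*

*Let $\varepsilon_1,\varepsilon_2>0$ satisfy*
$$\varepsilon_1\le\frac1{\alpha\rho},\qquad\varepsilon_1<R_1,\qquad\frac\rho2\varepsilon_1^2+\varepsilon_2<R_2.\tag{3.1}$$
*Then*
$$F(B[\bar x,\varepsilon_1])\cap B[\bar y,\varepsilon_2]=\Big\{y\in B[\bar y,\varepsilon_2]:\ h(x,y)\le\frac\rho2\varepsilon_1^2\ \text{ for some }x\in X\Big\},\tag{3.2}$$
*and this set is convex.*

This contains [8, Theorem 3.1]. That theorem asks for $\varepsilon_1\le1/(\alpha\rho)$, $\varepsilon_1+\alpha\rho\varepsilon_1^2/2<R_1$ and $\rho\varepsilon_1^2+\varepsilon_2<R_2$, which imply (3.1). It also requires $Y$ to be Asplund in case (2.2).

*Proof.* The right side of (3.2) is convex by Lemma 2.1, and it clearly contains the left side. For the converse, let $y\in B[\bar y,\varepsilon_2]$ and $h(x_0,y)\le\rho\varepsilon_1^2/2$. Take $\kappa$ from Lemma 2.2. Since $\kappa\rho\varepsilon_1<1$, we can fix $\eta\in\,]0,1/2[$ so small that
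$$\kappa(\rho\varepsilon_1+\eta)<1-2\eta,\qquad\frac{\rho\varepsilon_1^2}{2(1-\eta)}+\varepsilon_2<R_2.\tag{3.3}$$

*Step 1: minimize on the graph.* Let
$$\varphi(x,v):=(1-\eta)\|v-y\|+\frac\rho2\|x\|^2.$$
As $F(x_0)$ is nonempty and closed, it contains a point $v_0$ with $(1-\eta)\|v_0-y\|\le d(y,F(x_0))$. Apply (E) to $\varphi$ on $\operatorname{gph}F$, starting from $(x_0,v_0)$. We get $(z,w)\in\operatorname{gph}F$ with
$$\varphi(z,w)\le h(x_0,y)\le\frac\rho2\varepsilon_1^2,\tag{3.4}$$
$$\varphi(z,w)\le\varphi(x,v)+\eta\|x-z\|+\eta\|v-w\|\quad\text{for all }(x,v)\in\operatorname{gph}F.\tag{3.5}$$
By (3.4), $\|z\|\le\varepsilon_1$ and $(1-\eta)\|w-y\|\le\rho\varepsilon_1^2/2$. Hence $(z,w)\in W$ by (3.3), and it remains to show that $w=y$.

*Step 2: remove the constraint.* The convex continuous function
$$p(x,v):=(1-\eta)\|v-y\|+\eta\|v-w\|+\eta\|x-z\|$$
is $1$-Lipschitz in $v$. So for any $(x,v)$ and any $v'\in F(x)$, (3.5) gives
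$$p(x,v)+\|v-v'\|+\frac\rho2\|x\|^2\ \ge\ p(x,v')+\frac\rho2\|x\|^2\ \ge\ \varphi(z,w)=(p+h)(z,w).$$
Taking the infimum over $v'$, we see that $(z,w)$ minimizes $p+h$ on $X\times Y$. By (S), there is $(x^*,y^*)\in\partial h(z,w)$ with $-(x^*,y^*)\in\partial p(z,w)$.

*Step 3: use the two subgradient inequalities.* On $\operatorname{gph}F$ near $(z,w)$ we have $h(x,v)=\frac\rho2\|x\|^2$. There the inequality for $h$ reads
$$\langle x^*-\rho z,x-z\rangle+\langle y^*,v-w\rangle\le\frac\rho2\|x-z\|^2,$$
so $(x^*-\rho z,y^*)\in N_{\operatorname{gph}F}(z,w)$. Also $\|x^*\|\le\eta$, because $p$ is $\eta$-Lipschitz in $x$. Lemma 2.2 and (3.3) yield
$$\|y^*\|\le\kappa(\eta+\rho\varepsilon_1)<1-2\eta.$$
The inequality for $p$, evaluated at $(z,y)$, gives
$$(1-2\eta)\|y-w\|=p(z,w)-p(z,y)\le\langle y^*,y-w\rangle\le\|y^*\|\,\|y-w\|.$$
Therefore $w=y$, and $y\in F(z)\subseteq F(B[\bar x,\varepsilon_1])$. $\square$

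**Remark 3.2.** By (3.4), the preimage $z$ satisfies $\frac\rho2\|z-\bar x\|^2\le h(x_0,y)$. Thus, for $y$ in the set (3.2),
$$\frac\rho2\,d(\bar x,F^{-1}(y))^2=\inf_{x\in X}h(x,y).$$
In particular, $y\mapsto d(\bar x,F^{-1}(y))^2$ is convex on that set. On the other hand, we do not reprove the inverse multifunction theorems of [8], which hold without weak convexity, or the by-product estimate in [8, Remark 3.2].

**Remark 3.3.** In the setting of Theorem 1.1, even (E) and (S) are unnecessary. By Taylor's formula, $f$ satisfies (1.1) with $\rho=L$. Hence $h(x,y)=\|f(x)-y\|+\frac L2\|x-a\|^2$ is convex and continuous on $B(a,r)\times Y$.

Suppose that $h(x_0,y)\le L\varepsilon^2/2$. By weak compactness, $h(\cdot,y)$ attains its minimum over $B(a,r)$ at some $z\in B[a,\varepsilon]$. If $f(z)\ne y$, Fermat's rule gives $f'(z)^*e=-L(z-a)$ for a unit vector $e$. Then $\nu-L\varepsilon\le L\varepsilon$, contrary to $\varepsilon<\nu/(2L)$. So $f(B[a,\varepsilon])$ is the projection of the convex set $\{h\le L\varepsilon^2/2\}$, which proves Theorem 1.1 with Polyak's radius.

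## 4 Application: Local Programming

Let $f_0:\mathbb R^n\to\mathbb R$ be lower semicontinuous, let $G:\mathbb R^n\rightrightarrows\mathbb R^k$ be closed, and let $0\in G(a)$. Following [8], we study the local problem
$$\min f_0(x)\quad\text{subject to}\quad0\in G(x),\ \ \|x-a\|\le\varepsilon\tag{4.1}$$
through the closed multifunction $F(x):=[f_0(x),+\infty[\,\times\,G(x)$. Formula (3.2) gives an explicit convex program with the same value. It also gives the multiplier rule of [8, Theorem 4.1], by the separation argument used there.

**Corollary 4.1.** *Assume that $F$ is $\rho$-weakly convex on $B(a,r)$ and that (2.2) holds, for some $m>0$, with $W$ replaced by $\operatorname{gph}F\cap(B(a,r)\times\mathbb R^{k+1})$. Let $0<\varepsilon<r$ and $\varepsilon\le m/\rho$.*

(a) *Problem (4.1) has the same optimal value as the convex program*
$$\min_{x,s}\ s\quad\text{subject to}\quad d\big((s,0),F(x)\big)+\frac\rho2\|x-a\|^2\le\frac\rho2\varepsilon^2.$$

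(b) *If $\hat x$ solves (4.1), there is $(\lambda,y^*)\ne(0,0)$ with $\lambda\ge0$ such that $\inf_{y\in G(\hat x)}\langle y^*,y\rangle=0$ and*
$$\lambda f_0(x)+\inf_{y\in G(x)}\langle y^*,y\rangle\ge\lambda f_0(\hat x)\quad\text{for all }x\in B[a,\varepsilon].$$

*Proof.* Apply Theorem 3.1 with $\bar x=a$, $\bar y=(f_0(a),0)$, $R_1=r$, $\varepsilon_1=\varepsilon$, and with $\varepsilon_2,R_2$ arbitrarily large. It shows that $K:=F(B[a,\varepsilon])$ is the projection of the convex set $\{h\le\rho\varepsilon^2/2\}$. The value of (4.1) is $\inf\{s:(s,0)\in K\}$, so (a) follows.

For (b), the point $(f_0(\hat x),0)$ belongs to $K$ but not to its interior. A supporting hyperplane gives $(\lambda,y^*)\ne(0,0)$ with $\lambda s+\langle y^*,y\rangle\ge\lambda f_0(\hat x)$ for all $(s,y)\in K$. Letting $s\to+\infty$ gives $\lambda\ge0$, and taking $s=f_0(x)$ gives the stated inequality. At $x=\hat x$, this inequality and $0\in G(\hat x)$ give the stated equality. $\square$

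## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] I. Banakh, T. Banakh, A. Plichko and A. Prykarpatsky, On local convexity of nonlinear mappings between Banach spaces, arXiv:1205.3412 (2012).

[3] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974) 324–353.

[5] A.D. Ioffe, On the local surjection property, *Nonlinear Anal.* 11 (1987) 565–592.

[6] G.E. Ivanov, Nonlinear images of sets. I: Strong and weak convexity, *J. Convex Anal.* 27 (2020) 361–380.

[7] A. Jourani, Open mapping theorem and inversion theorem for $\gamma$-paraconvex multivalued mappings and applications, *Studia Math.* 117 (1996) 123–136.

[8] H.V. Ngai and D.N. Han, The convexity principle for set-valued mappings and application to local programming, *Pac. J. Optim.* 20 (2024) 589–600.

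[9] H.V. Ngai, N.H. Tron, N.V. Vu and M. Théra, Variational analysis of paraconvex multifunctions, *J. Optim. Theory Appl.* 193 (2022) 180–218.

[10] B.T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, *Set-Valued Anal.* 9 (2001) 159–168.

[11] S. Rolewicz, On $\gamma$-paraconvex multifunctions, *Math. Japon.* 24 (1979) 293–300.

[12] A. Uderzo, Convexity of the images of small balls through perturbed convex multifunctions, arXiv:1504.02677 (2015).

[13] A. Uderzo, An extension of the Polyak convexity principle with application to nonconvex optimization, arXiv:1710.03625 (2017).

[14] J.-Ph. Vial, Strong and weak convexity of sets and functions, *Math. Oper. Res.* 8 (1983) 231–259.

[15] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
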